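\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{counterexample}[thm]{Counterexample}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TB}{\mathcal{T}_{\mathcal{B}}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\li}{\mathbf{li}}
\newcommand{\fto}{\to_{\ff}}
\newcommand{\ito}{\to_{\ii}}
\newcommand{\AST}{\mathtt{AST}}
\newcommand{\PAST}{\mathtt{PAST}}
\newcommand{\SAST}{\mathtt{SAST}}
\newcommand{\PSN}{\mathtt{PSN}}
\newcommand{\wAST}{\mathtt{wAST}}
\newcommand{\wPAST}{\mathtt{wPAST}}
\newcommand{\edl}{\operatorname{edl}}
\newcommand{\edh}{\operatorname{edh}}
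\newcommand{\edc}{\operatorname{edc}}
\newcommand{\erc}{\operatorname{erc}}
\newcommand{\plug}[1]{\langle #1\rangle}

\title[From Innermost to Full Probabilistic Rewriting: A Short Proof]
{From Innermost to Full Probabilistic Rewriting:\\
A Short Proof for Linear Non-Overlapping Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Probabilistic Term Rewriting, Almost-Sure Termination,
Evaluation Strategies, Random Descent}

\begin{document}

\begin{abstract}
Kassing and Giesl showed that if a probabilistic term rewrite system is
non-overlapping and linear, then almost-sure termination, its positive and strong
variants, and expected complexity are the same for innermost and for full
rewriting. Their proof rearranges infinite trees of rewrite steps and analyzes the
limit of these rearrangements. We give a self-contained proof of about one page,
which consists of a case distinction on positions and an induction on the number
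of steps. It yields a stronger statement: for such systems and for every $n$, each
innermost evaluation minimizes the probability of reaching a normal form within
$n$ steps. Small variations give the companion theorems on weak termination (for
systems that are also non-erasing), on leftmost-innermost rewriting (for all
non-overlapping systems), and on basic start terms (for orthogonal spare systems).
\end{abstract}

\maketitle

\section{Introduction}

Tools for termination and complexity analysis of term rewrite systems (TRSs) work
best when they may assume that arguments are evaluated first. Hence, one would like
to know when a result for \emph{innermost} rewriting carries over to \emph{full}
rewriting, where any redex may be contracted. For termination of ordinary TRSs,
orthogonality suffices~\cite{OD77}, and so does the mere absence of
overlaps~\cite{Gra95}. A criterion for runtime complexity was given in~\cite{FG17}.

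The same question arises for \emph{probabilistic} TRSs
(PTRSs)~\cite{BK02,BG05,ADY20}, for which there are dependency pair frameworks
tailored to innermost rewriting~\cite{KG23,KSG25}. Here, one asks whether all
evaluations terminate with probability $1$ (\emph{almost-sure termination},
$\AST$), whether each of them has finite expected length (\emph{positive} $\AST$,
or $\PAST$), or whether these expected lengths are bounded for each start term
(\emph{strong} $\AST$, or $\SAST$). The main theorem of Kassing and
Giesl~\cite[Thm.~4.2]{KG25}, which extends their work with Frohn~\cite{KFG24},
states that for non-overlapping linear PTRSs, each of these three properties holds
for full rewriting iff it holds for innermost rewriting.

Their proof represents an evaluation by a possibly infinite tree. It follows an
innermost redex along all branches, moves its contraction to the top, and verifies
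that the result is again a valid tree with the same termination probability. This
is repeated infinitely often. Since probability mass can vanish in the limit, two
further arguments are needed, one for the termination probability of the limit
tree and one for its expected length.

We show that none of these constructions is necessary. Let $S_n(t)$ be the largest
probability with which an evaluation of the term $t$ makes at least $n$ steps. By
induction on $n$, we prove that in a non-overlapping linear PTRS, \emph{every}
innermost step is an optimal first step for this purpose. The induction rests on
one observation: a step that does not contract a given innermost redex is still
possible if that redex is replaced by a hole, and it does not duplicate the hole.

\subsection*{Structure}

Sections~\ref{sec:prelim} and~\ref{sec:ptrs} fix the notation for ordinary and
probabilistic rewriting. The entire proof of the main theorem is in
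Section~\ref{sec:main}. Sections~\ref{sec:weak} and~\ref{sec:li} reuse it for weak
termination and for leftmost-innermost rewriting, and Section~\ref{sec:improve}
relaxes two of its assumptions. We compare with earlier methods in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\subsection*{Novel Contributions of the Paper}

The equivalences between strategies in this paper are due to~\cite{KFG24,KG25},
but our proofs do not rely on any result from there. Our contributions are:
\begin{itemize}
\item A short proof of the main theorem of~\cite{KG25} for non-overlapping linear
  PTRSs, for $\AST$, $\PAST$, $\SAST$, and expected complexity at once
  (Theorems~\ref{thm:main} and~\ref{thm:complexity}).
\item A sharper comparison for these PTRSs (Lemma~\ref{lem:compare}). It holds for
  \emph{every} innermost evaluation and after \emph{every} number of steps,
  whereas \cite[Lemma~4.3]{KG25} provides \emph{some} innermost evaluation and
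  compares only termination probabilities and expected lengths.
\item Proofs of a few lines each for the three companion theorems, under their
  original assumptions (Theorems~\ref{thm:weak}, \ref{thm:li},
  and~\ref{thm:spare}).
\item The extension of all these theorems to rules with countably many outcomes
  (Remark~\ref{rem:countable}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We use the standard notation of~\cite{BN98}. Let $\TT$ be the set of terms over a
possibly infinite signature and a set of variables. The subterm of $t$ at position
$\pi$ is $t|_\pi$, and $t[s]_\pi$ results from replacing it by $s$. The root
position is $\varepsilon$. Two positions are \emph{parallel} if neither is a prefix
of the other. A term is \emph{linear} if no variable occurs twice in it.

Let $\square$ be an additional variable, the \emph{hole}, which occurs neither in
the terms of $\TT$ nor in rewrite rules. A \emph{context} is a term that may
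contain $\square$, but \emph{at most once}. In particular, every term of $\TT$ is
a context. For a context $C$ and $s \in \TT$, we write $C\plug{s}$ for the term
obtained by substituting $s$ for $\square$.

\section{Probabilistic Term Rewriting}\label{sec:ptrs}

All notions in this section are those of~\cite{ADY20,KG25}.

\subsection{Rules and Strategies}

A \emph{multi-distribution} is a finite multiset $\{p_1:t_1,\dots,p_k:t_k\}$,
abbreviated $\{p_j:t_j\}_j$, of terms $t_j$ with weights $p_j>0$ that sum up to
$1$. A \emph{PTRS} $\PP$ is a countable set of rules $\ell\to\{p_j:r_j\}_j$, where
$\ell$ is not a variable and contains all variables of the $r_j$. We fix a PTRS
$\PP$ and omit it from the notation.

An instance of a left-hand side is a \emph{redex}, and a term without redexes is a
\emph{normal form}. A redex is \emph{innermost} if its proper subterms are normal
forms. If $t|_\pi=\ell\sigma$ for a rule $\ell\to\{p_j:r_j\}_j$, then there is a
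\emph{(full) rewrite step}
\[ t\fto\{p_j: t[r_j\sigma]_\pi\}_j. \]
We write $\ito$ if the redex $\ell\sigma$ is innermost, and $\to_{\li}$ if in
addition no redex of $t$ is at a parallel position to the left of $\pi$. Any term
with a redex admits a $\to_{\li}$-step, so all three relations have the same normal
forms. Contexts are rewritten like other terms, with $\square$ as a variable. As
rewriting is closed under substitutions, for all contexts $C,C_j$ and all
$s\in\TT$ we have
\begin{equation}\label{eq:subst}
  C\fto\{p_j:C_j\}_j
  \quad\Longrightarrow\quad
  C\plug{s}\fto\{p_j:C_j\plug{s}\}_j .
\end{equation}

$\PP$ is \emph{left-linear} if all left-hand sides $\ell$ are linear,
\emph{right-linear} if all terms $r_j$ in right-hand sides are linear, and
\emph{linear} if it is both. It is \emph{non-erasing} if in each rule, every
variable of $\ell$ occurs in every $r_j$. It is \emph{non-overlapping} if, after
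renaming variables apart, no left-hand side unifies with a non-variable subterm of
a left-hand side, except for the trivial case of a rule with itself at the root. A
left-linear non-overlapping PTRS is \emph{orthogonal}. The absence of overlaps has
two immediate consequences:
\begin{itemize}
\item[(N1)] Every redex $\rho$ admits exactly one step at its root. We call it the
  \emph{contraction} of $\rho$.
\item[(N2)] If $\ell$ is a left-hand side and $\beta\neq\varepsilon$ is a
  non-variable position of $\ell$, then $(\ell\sigma)|_\beta$ is not a redex, for
  any substitution $\sigma$.
\end{itemize}

\subsection{Termination and Expected Complexity}

Let $s\in\{\ff,\ii,\li\}$. The \emph{lifting} of $\to_s$ rewrites all reducible
entries of a multi-distribution at once:
\[ \{p_j:t_j\}_j \;\rightrightarrows_s\; \textstyle\bigcup_j p_j\cdot\eta_j \]
holds if for each $j$, either $t_j\to_s\eta_j$, or $t_j$ is a normal form and
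$\eta_j=\{1:t_j\}$. Here, $p_j\cdot\eta_j$ multiplies all weights of $\eta_j$ by
$p_j$, and $\bigcup$ is multiset union. An \emph{$s$-sequence}
$\vec\mu=(\mu_n)_{n\in\IN}$ satisfies $\mu_n\rightrightarrows_s\mu_{n+1}$ for all
$n$. It \emph{starts with the term $t$} if $\mu_0=\{1:t\}$. Every
multi-distribution is the first element of some $\li$-sequence, every
$\li$-sequence is an $\ii$-sequence, and every $\ii$-sequence is an
$\ff$-sequence.

Let $|\mu|$ be the total weight of the normal forms in $\mu$. The \emph{expected
derivation length} of a sequence and the \emph{expected derivation height} of a
term are
\[
  \edl(\vec\mu)=\sum_{n\in\IN}(1-|\mu_n|),
  \qquad
  \edh_s(t)=\sup\{\edl(\vec\mu)\mid
     \vec\mu\text{ is an $s$-sequence starting with }t\}.
\]

\begin{defi}[Probabilistic Termination]
The PTRS $\PP$ satisfies
\begin{itemize}
\item $\AST_s$ if $\lim_{n\to\infty}|\mu_n|=1$ for all $s$-sequences $\vec\mu$,
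\item $\PAST_s$ if $\edl(\vec\mu)<\infty$ for all $s$-sequences $\vec\mu$ that
  start with a term,
\item $\SAST_s$ if $\edh_s(t)<\infty$ for all $t\in\TT$.
\end{itemize}
It satisfies the \emph{weak} variant $\wAST_\ff$ (resp.\ $\wPAST_\ff$) if every
term starts at least one $\ff$-sequence $\vec\mu$ with
$\lim_{n\to\infty}|\mu_n|=1$ (resp.\ $\edl(\vec\mu)<\infty$).
\end{defi}

A statement about $\PSN$ is meant for each of $\AST$, $\PAST$, and $\SAST$.

The root symbols of left-hand sides are called \emph{defined}. A term is
\emph{basic} if it has a defined symbol at the root and nowhere else, and $\TB$ is
the set of basic terms. The \emph{expected derivational complexity} $\edc_s(n)$ is
the supremum of $\edh_s(t)$ over all terms $t$ of size at most $n$. The
\emph{expected runtime complexity} $\erc_s(n)$ is the supremum over the basic ones
among them.

\section{Relating the Strategies}\label{sec:relating}

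\subsection{From $\PSN_\ii$ to $\PSN_\ff$}\label{sec:main}

Two examples from~\cite{KG25} indicate what the proof has to exclude.

\begin{counterexample}[Both Forms of Linearity are Needed]\label{cex}
The non-overlapping PTRSs
\begin{align*}
  \PP_1&:& \mathsf g&\to\{\tfrac34:\mathsf d(\mathsf g),\ \tfrac14:\mathsf 0\},
  & \mathsf d(x)&\to\{1:\mathsf c(x,x)\},\\
  \PP_2&:& \mathsf a&\to\{\tfrac12:\mathsf b,\ \tfrac12:\mathsf c\},
  & \mathsf f(x,x)&\to\{1:\mathsf f(\mathsf a,\mathsf a)\}
\end{align*}
satisfy $\SAST_\ii$ but not $\AST_\ff$~\cite[Counterex.~4.1 and~4.4]{KG25}.
Consider what happens if an innermost redex is replaced by a hole. In $\PP_1$, the
term $\mathsf d(\mathsf g)$ becomes $\mathsf d(\square)$, and the root step
duplicates the hole. In $\PP_2$, the term $\mathsf f(\mathsf a,\mathsf a)$ becomes
$\mathsf f(\square,\mathsf a)$, and the root step is no longer possible.
\end{counterexample}

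Linearity rules out both effects, and this is all we need from it.

\begin{thm}[From $\PSN_\ii$ to $\PSN_\ff$, {\cite[Thm.~4.2]{KG25}}]\label{thm:main}
If $\PP$ is non-overlapping and linear, then
\[ \PSN_\ff\iff\PSN_\ii. \]
\end{thm}

We derive the theorem from the following comparison.

\begin{lem}[Innermost Rewriting is Slowest]\label{lem:compare}
Let $\PP$ be non-overlapping and linear. If $\vec\mu$ is an $\ff$-sequence and
$\vec\nu$ is an $\ii$-sequence with $\mu_0=\nu_0$, then $|\mu_n|\geq|\nu_n|$ for
all $n\in\IN$.
\end{lem}

Its proof needs one definition and two lemmas.

\begin{defi}[Survival Probability]\label{def:S}
For terms $t$ and multi-distributions $\mu=\{p_j:t_j\}_j$, let
\[
  S_0(t)=1,\qquad
  S_{n+1}(t)=\sup\{S_n(\eta)\mid t\fto\eta\},\qquad
  S_n(\mu)=\textstyle\sum_j p_j\,S_n(t_j),
\]
where $\sup\emptyset=0$.
\end{defi}

All these values lie in $[0,1]$. For a normal form $t$, we have $S_n(t)=0$ for all
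$n\geq1$, and for any other term we have $S_1(t)=1$. Thus, $S_1(\mu)=1-|\mu|$.

\begin{lem}[Steps Around an Innermost Redex]\label{lem:hole}
Let $\PP$ be non-overlapping and linear, let $\rho$ be an innermost redex with
contraction $\rho\fto\{q_e:u_e\}_e$, and let $C$ be a context. If
$C\plug{\rho}\fto\mu$, then
\begin{itemize}
\item[(a)] $\mu=\{q_e:C\plug{u_e}\}_e$, or
\item[(b)] $\mu=\{p_j:C_j\plug{\rho}\}_j$ for contexts $C_j$ with
  $C\fto\{p_j:C_j\}_j$.
\end{itemize}
\end{lem}

\begin{proof}
If $C$ has no hole, then (b) is trivial. So let the hole be at position $\tau$,
and let the step use the rule $\ell\to\{p_j:r_j\}_j$ with the substitution $\sigma$
at position $\pi$. Since $\rho$ is innermost, $\pi$ is not strictly below $\tau$.
If $\pi=\tau$, then (a) holds by (N1). If $\pi$ is parallel to $\tau$, then
$C|_\pi=\ell\sigma$, and (b) holds with $C_j=C[r_j\sigma]_\pi$.

Otherwise, $\tau=\pi.\beta$ with $\beta\neq\varepsilon$ and
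$(\ell\sigma)|_\beta=\rho$. By (N2), we have $\beta=\alpha.\gamma$, where
$\ell|_\alpha$ is a variable $x$. Let $\theta$ be like $\sigma$, except that
$\theta(x)=\sigma(x)[\square]_\gamma$. As $x$ occurs only once in $\ell$, we have
$C|_\pi=\ell\theta$. Hence, $C\fto\{p_j:C_j\}_j$ with $C_j=C[r_j\theta]_\pi$, and
substituting $\rho$ for $\square$ gives back the original step. As $x$ occurs at
most once in $r_j$, each $C_j$ is a context.
\end{proof}

\begin{lem}[Innermost Steps Attain the Supremum]\label{lem:opt}
Let $\PP$ be non-overlapping and linear. If $t\ito\nu$, then $S_{n+1}(t)=S_n(\nu)$
for all $n\in\IN$.
\end{lem}

\begin{proof}
We have ``$\geq$'' by Definition~\ref{def:S}. Let $\rho\fto\{q_e:u_e\}_e$ be the
contraction performed by the step $t\ito\nu$. Then ``$\leq$'' is a special case of
the claim that
\begin{equation}\label{eq:claim}
  S_{n+1}(C\plug{\rho})\;\leq\;\sum_e q_e\,S_n(C\plug{u_e})
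  \qquad\text{for all contexts }C,
\end{equation}
which we prove by induction on $n$. For $n=0$, the right-hand side is $1$. For
$n\geq1$, we have to show that the right-hand side bounds $S_n(\mu)$ whenever
$C\plug{\rho}\fto\mu$. In Case (a) of Lemma~\ref{lem:hole}, the two are equal. In
Case (b),
\begin{equation}\label{eq:swap}
  S_n(\mu)
  =\sum_j p_j\,S_n(C_j\plug{\rho})
  \leq\sum_e q_e\sum_j p_j\,S_{n-1}(C_j\plug{u_e})
  \leq\sum_e q_e\,S_n(C\plug{u_e}).
\end{equation}
The first inequality is the induction hypothesis for the contexts $C_j$, with the
two sums exchanged. The second holds by Definition~\ref{def:S}, because
$C\plug{u_e}\fto\{p_j:C_j\plug{u_e}\}_j$ by~\eqref{eq:subst}.
\end{proof}

Erasing rules need no separate treatment: they merely produce contexts $C_j$
without a hole, and \eqref{eq:claim} includes these.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $m\geq1$. If $\mu\rightrightarrows_\ff\mu'$, then $S_m(\mu')\leq S_{m+1}(\mu)$.
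Indeed, the reducible entries of $\mu$ satisfy this inequality by
Definition~\ref{def:S}, and normal forms contribute $0$ to both sides. If
$\mu\rightrightarrows_\ii\mu'$, then we have equality by Lemma~\ref{lem:opt}.
Using this for $m=1,\dots,n$, we obtain
\begin{equation}\label{eq:telescope}
  1-|\mu_n|=S_1(\mu_n)\;\leq\;S_{n+1}(\mu_0)
  =S_{n+1}(\nu_0)=S_1(\nu_n)=1-|\nu_n|.
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The direction ``$\Longrightarrow$'' holds as $\ii$-sequences are $\ff$-sequences.
For ``$\Longleftarrow$'', given an $\ff$-sequence $\vec\mu$, take any
$\ii$-sequence $\vec\nu$ with $\nu_0=\mu_0$. Lemma~\ref{lem:compare} yields
$\lim_n|\mu_n|\geq\lim_n|\nu_n|$ and $\edl(\vec\mu)\leq\edl(\vec\nu)$. This settles
$\AST$ and $\PAST$. It also gives $\edh_\ff(t)\leq\edh_\ii(t)$ for all $t$, which
settles $\SAST$.
\end{proof}

The same inequality determines the expected complexity. The two equations for
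$\edc$ and $\erc$ below are \cite[Thm.~4.6]{KG25}.

\begin{thm}[From Innermost to Full Expected Complexity]\label{thm:complexity}
If $\PP$ is non-overlapping and linear, then
$\edh_\ff(t)=\edh_\ii(t)=\edl(\vec\nu)$ for every $\ii$-sequence $\vec\nu$ that
starts with $t$. In particular,
\[ \edc_\ff=\edc_\ii,\qquad \erc_\ff=\erc_\ii,\qquad \PAST_\ff\iff\SAST_\ff. \]
\end{thm}

\begin{proof}
We have $\edl(\vec\nu)\leq\edh_\ii(t)\leq\edh_\ff(t)\leq\edl(\vec\nu)$, where the
last inequality is due to Lemma~\ref{lem:compare}. The other claims follow from
the definitions.
\end{proof}

\subsection{From Weak Termination to $\PSN_\ff$}\label{sec:weak}

If the hole can never disappear, then the inequalities in~\eqref{eq:swap} become
equations. This yields \cite[Thm.~4.9]{KG25}.

\begin{thm}[From Weak Termination to $\PSN_\ff$]\label{thm:weak}
If $\PP$ is non-overlapping, linear, and non-erasing, then
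$1-|\mu_n|=S_{n+1}(\mu_0)$ for all $\ff$-sequences $\vec\mu$ and all $n$. Hence,
\[
  \AST_\ff\iff\wAST_\ff
  \qquad\text{and}\qquad
  \SAST_\ff\iff\PAST_\ff\iff\wPAST_\ff.
\]
\end{thm}

\begin{proof}
We show by induction on $n$ that $S_{n+1}(t)=S_n(\mu)$ for \emph{every} step
$t\fto\mu$. For $n=0$, both sides are $1$. For $n\geq1$, write $t=C\plug{\rho}$,
where $C$ has a hole and $\rho$ is an innermost redex with contraction
$\{q_e:u_e\}_e$. By Lemma~\ref{lem:opt}, $S_{n+1}(t)=\sum_e q_e\,S_n(C\plug{u_e})$.
So we are done in Case (a) of Lemma~\ref{lem:hole}. In Case (b), each $C_j$ has a
hole since $\PP$ is non-erasing, and thus
$C_j\plug{\rho}\ito\{q_e:C_j\plug{u_e}\}_e$. Now the first inequality
in~\eqref{eq:swap} is an equation by Lemma~\ref{lem:opt}, and the second one is an
equation by the induction hypothesis. This completes the induction, and shows that
the inequality in~\eqref{eq:telescope} is an equation, too.

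If $\wAST_\ff$ holds, then $\lim_n S_{n+1}(t)=0$ for every term $t$. Hence,
$\lim_n S_{n+1}(\mu_0)=0$ for every $\mu_0$, which is $\AST_\ff$. If $\wPAST_\ff$
holds, then all $\ff$-sequences starting with a term $t$ have the same finite
expected length, which gives $\SAST_\ff$. The remaining implications are trivial.
\end{proof}

\subsection{From $\PSN_\li$ to $\PSN_\ii$}\label{sec:li}

Linearity was only used for steps above the hole. Such steps are not innermost, so
we also obtain \cite[Thm.~4.11 and~4.13]{KG25}.

\begin{thm}[From $\PSN_\li$ to $\PSN_\ii$]\label{thm:li}
If $\PP$ is non-overlapping, then any two $\ii$-sequences $\vec\mu,\vec\nu$ with
$\mu_0=\nu_0$ satisfy $|\mu_n|=|\nu_n|$ for all $n$. Hence,
\[ \PSN_\ii\iff\PSN_\li,\qquad \edc_\ii=\edc_\li,\qquad \erc_\ii=\erc_\li. \]
\end{thm}

\begin{proof}
Define $S^\ii_n$ like $S_n$, but with $\ito$ in place of $\fto$. Let $\rho$ be an
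innermost redex and let $C$ have exactly one hole. A step $C\plug{\rho}\ito\mu$
takes place at the hole or parallel to it. At the hole, it is the contraction of
$\rho$ by (N1). Parallel to the hole, it has the form
$\mu=\{p_j:C_j\plug{\rho}\}_j$, where each $C_j$ has exactly one hole and
$C\plug{s}\ito\{p_j:C_j\plug{s}\}_j$ holds for all $s\in\TT$.

These are precisely the facts used in the proof of Lemma~\ref{lem:opt}. So that
induction proves~\eqref{eq:claim} for $S^\ii$ and all contexts with exactly one
hole. Thus, $t\ito\nu$ implies $S^\ii_{n+1}(t)=S^\ii_n(\nu)$. As
in~\eqref{eq:telescope}, we get $1-|\nu_n|=S^\ii_{n+1}(\nu_0)$ for every
$\ii$-sequence $\vec\nu$, which proves the first claim. The others follow by
comparing an arbitrary $\ii$-sequence with an $\li$-sequence that has the same
first element.
\end{proof}

\section{Improving Applicability}\label{sec:improve}

\subsection{Spareness Instead of Right-Linearity}

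A step with the rule $\ell\to\{p_j:r_j\}_j$ and the substitution $\sigma$ is
\emph{spare} if $\sigma(x)$ is a normal form for each variable $x$ that occurs more
than once in some $r_j$. The PTRS $\PP$ is \emph{spare} if $\ff$-sequences that
start with basic terms use only spare steps~\cite{FG17,KG25}. By ``$\PSN_s$
starting in $\TB$'' we mean that only sequences starting with a basic term are
considered. The next theorem is \cite[Thm.~5.9 and~5.12]{KG25}.

\begin{thm}[From $\PSN_\ii$ to $\PSN_\ff$ Starting in $\TB$]\label{thm:spare}
If $\PP$ is orthogonal and spare, then the conclusion of Lemma~\ref{lem:compare}
holds for sequences that start with a basic term. Hence, $\erc_\ff=\erc_\ii$ and
\[ \PSN_\ff\text{ starting in }\TB\iff\PSN_\ii\text{ starting in }\TB. \]
\end{thm}

\begin{proof}
Let $R$ be the set of terms occurring in $\ff$-sequences that start with basic
terms. Every step from a term of $R$ can be used in such a sequence. So it is
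spare, and its resulting terms are in $R$ again.

Right-linearity was used only in the last sentence of the proof of
Lemma~\ref{lem:hole}. There, $\sigma(x)$ contains the redex $\rho$. So if
$C\plug{\rho}\in R$, then $x$ occurs at most once in each $r_j$ by spareness.
Therefore, Lemma~\ref{lem:hole} holds whenever $C\plug{\rho}\in R$, and in Case (b)
we have $C_j\plug{\rho}\in R$. The same induction as before now
proves~\eqref{eq:claim} for all contexts $C$ with $C\plug{\rho}\in R$. Thus,
Lemma~\ref{lem:opt} holds for all $t\in R$. This suffices for~\eqref{eq:telescope},
since all terms of $\vec\nu$ are in $R$. The remaining claims follow as in
Theorems~\ref{thm:main} and~\ref{thm:complexity}.
\end{proof}

\subsection{Countable Multi-Distributions}

A footnote in \cite[Sect.~3.1]{KG25} conjectures that most results of that paper
do not depend on the finiteness of multi-distributions. This is true for those
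treated here.

\begin{rem}[Countably Many Outcomes]\label{rem:countable}
Allow countable multi-distributions, both in rules and in sequences, with the same
definition of the lifting. Then Theorems~\ref{thm:main}, \ref{thm:complexity},
\ref{thm:weak}, \ref{thm:li}, and~\ref{thm:spare} remain valid under their
respective assumptions. All sums in the proofs have non-negative terms, so they can
still be regrouped, and exchanged as in~\eqref{eq:swap}. The only other use of
finiteness is the passage from $\lim_n S_{n+1}(t)=0$ to $\lim_n S_{n+1}(\mu_0)=0$
in Theorem~\ref{thm:weak}. It now follows by dominated convergence, as
$S_{n+1}\leq1$.
\end{rem}

\section{Related Work}\label{sec:related}

The only previous proof of Theorem~\ref{thm:main} that we know of is the one
in~\cite{KFG24,KG25}. We share its syntactic core: an innermost redex below another
redex lies within the matching substitution, and linearity then allows one to
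exchange the two steps. This is the classical variable overlap case of the Critical
Pair Lemma~\cite[Sect.~6.2]{BN98}. In~\cite{KFG24,KG25}, the exchange is carried
out on whole trees and iterated. Here, it is applied to a single step, and it
amounts to exchanging the two sums in~\eqref{eq:swap}.

The idea of comparing strategies by a local property and an induction on the
length goes back to Newman's \emph{random descent}~\cite{New42}. Van Oostrom
developed it into a method for proving that a strategy is minimal or
maximal~\cite{vO07}, see also~\cite{vOT16}. A probabilistic diamond property was
used in~\cite{DFVY17}, and Faggian~\cite{Fag22} extended van Oostrom's method to
probabilistic abstract rewriting. Her work is the closest to ours in technique.
Lemma~\ref{lem:compare} is a step-by-step comparison of strategies in her sense,
and Theorems~\ref{thm:weak} and~\ref{thm:li} establish random descent properties.
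Our proof belongs to this tradition, although it invokes none of these results.
Instead of verifying a local criterion on multi-distributions, we work with the
numbers $S_n(t)$ and use contexts with at most one hole as the invariant of the
induction. The recursion that defines $S_n$ is the usual backward induction for
finite-horizon Markov decision processes~\cite[Ch.~4]{Put94}.

For ordinary TRSs, the principle that innermost rewriting is the worst case as long
as no redexes are duplicated appears, under suitable restrictions on the steps or
on overlaps, in the work of van de Pol and Zantema~\cite{PZ05} and of Frohn and
Giesl~\cite{FG17}.

\section{Conclusion}\label{sec:conclusion}

In a non-overlapping linear PTRS, every innermost step maximizes the probability of
making $n$ further steps, for all $n$ simultaneously. This fact has a short
inductive proof, and it implies that innermost and full rewriting agree on $\AST$,
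$\PAST$, $\SAST$, and expected complexity. We did not revisit the results
of~\cite{KG25} on modularity and signature extensions. Neither does our argument
decide the question raised there of whether Theorem~\ref{thm:main} extends to
linear, locally confluent overlay systems, since (N1) can fail for them.

\begin{thebibliography}{DFVY17}

\bibitem[ADY20]{ADY20}
M.~Avanzini, U.~Dal Lago, and A.~Yamada.
On probabilistic term rewriting.
\emph{Science of Computer Programming}, 185, 2020.

\bibitem[BG05]{BG05}
O.~Bournez and F.~Garnier.
Proving positive almost-sure termination.
In \emph{Proc.\ RTA~2005}, LNCS 3467, 2005.

\bibitem[BK02]{BK02}
O.~Bournez and C.~Kirchner.
Probabilistic rewrite strategies. Applications to ELAN.
In \emph{Proc.\ RTA~2002}, LNCS 2378, 2002.

\bibitem[BN98]{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem[DFVY17]{DFVY17}
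U.~Dal Lago, C.~Faggian, B.~Valiron, and A.~Yoshimizu.
The geometry of parallelism: Classical, probabilistic, and quantum effects.
In \emph{Proc.\ POPL~2017}, 2017. arXiv:1610.09629.

\bibitem[Fag22]{Fag22}
C.~Faggian.
Probabilistic rewriting and asymptotic behaviour: On termination and unique normal
forms.
\emph{Logical Methods in Computer Science}, 18(2), 2022. arXiv:1804.05578.

\bibitem[FG17]{FG17}
F.~Frohn and J.~Giesl.
Analyzing runtime complexity via innermost runtime complexity.
In \emph{Proc.\ LPAR~2017}, EPiC 46, 2017.

\bibitem[Gra95]{Gra95}
B.~Gramlich.
Abstract relations between restricted termination and confluence properties of
rewrite systems.
\emph{Fundamenta Informaticae}, 24, 1995.

\bibitem[KFG24]{KFG24}
J.-C.~Kassing, F.~Frohn, and J.~Giesl.
From innermost to full almost-sure termination of probabilistic term rewriting.
In \emph{Proc.\ FoSSaCS~2024}, 2024. arXiv:2310.06121.

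\bibitem[KG23]{KG23}
J.-C.~Kassing and J.~Giesl.
Proving almost-sure innermost termination of probabilistic term rewriting using
dependency pairs.
In \emph{Proc.\ CADE~2023}, 2023.

\bibitem[KG25]{KG25}
J.-C.~Kassing and J.~Giesl.
From innermost to full probabilistic term rewriting: Almost-sure termination,
complexity, and modularity.
\emph{Logical Methods in Computer Science}, 21(4):28:1--28:79, 2025.
arXiv:2409.17714. Theorem numbers refer to the journal version.

\bibitem[KSG25]{KSG25}
J.-C.~Kassing, L.~V.~Spitzer, and J.~Giesl.
Dependency pairs for expected innermost runtime complexity and strong almost-sure
termination of probabilistic term rewriting.
In \emph{Proc.\ PPDP~2025}, 2025.

\bibitem[New42]{New42}
M.~H.~A.~Newman.
On theories with a combinatorial definition of ``equivalence''.
\emph{Annals of Mathematics}, 43(2):223--243, 1942.

\bibitem[O'D77]{OD77}
M.~J.~O'Donnell.
\emph{Computing in Systems Described by Equations}.
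LNCS 58, 1977.

\bibitem[Put94]{Put94}
M.~L.~Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[PZ05]{PZ05}
J.~van de Pol and H.~Zantema.
Generalized innermost rewriting.
In \emph{Proc.\ RTA~2005}, LNCS 3467, 2005.

\bibitem[vO07]{vO07}
V.~van Oostrom.
Random descent.
In \emph{Proc.\ RTA~2007}, LNCS 4533, 2007.

\bibitem[vOT16]{vOT16}
V.~van Oostrom and Y.~Toyama.
Normalisation by random descent.
In \emph{Proc.\ FSCD~2016}, LIPIcs 52, 2016.

\end{thebibliography}

\end{document}
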